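# Invariance and Body-Order Commute up to Cohomology: Classification and Minimax Rates for Proper Lie Group Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Body-ordered equivariant models write a symmetric function of $n$ particles as a sum of symmetric few-body terms. When a compact group acts on the whole state space, averaging shows that nothing is lost. We determine what is lost when averaging is unavailable. Consider a smooth proper action of a Lie group, an open window of particle states, a finite-dimensional output representation, and a simplicial complex $\Delta$ of allowed interactions. We prove that the equivariant $\Delta$-local functions, modulo sums of equivariant terms, form the space $\bigoplus_{q\ge1}H^q\otimes\widetilde H_{q-1}(\Delta)$, where $H^q$ is a cohomology of the group and the window. For $E(3)$ on a convex window with tensor outputs, the missing functions are exactly dipoles, area vectors and enclosed volumes. Compact groups are not exempt: on $\mathrm{SO}(3)^n$, three-body invariants go missing once the orientations are confined to a small ball.

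The classification yields the minimax rate $N^{-2s/(2s+D)}$ over bounded scalar Sobolev classes for every $s>0$, where $D$ is the dimension of the orbit space of a largest interaction. This holds for fixed $n$, a connected state space and regular compactly supported designs, under a finiteness condition that covers $\mathrm{SE}(3)^n$ and $\mathrm{SO}(m)^n$. For Euclidean groups and Gaussian designs, the norm of a harmonic cycle bounds the error of every termwise equivariant model from below.

## 1 Introduction

Energies of molecules, costs of pose graphs and functionals of meshes depend on many particles, and they are often both symmetric and local. Cluster expansions and equivariant message-passing networks impose the two priors together by making *each local term* symmetric [10, 12]. Li and Li [16] found the statistical value of this construction on $\mathrm{SO}(3)^n$ under Haar design: at body-order $K$, the effective dimension falls from $3n$ to $3(K-1)$. They left open the extensions to $\mathrm{SO}(m)^n$, to $\mathrm{SE}(3)^n$ and to non-uniform truncation.

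Their analysis starts from the fact that the ANOVA components of an invariant function are invariant [16, Lemma 12]. That fact uses an invariant probability measure on the states of one particle. There is none for rigid motions, and none for rotations once the states are confined to a small region. In both cases the conclusion can fail. For four points in $\mathbb R^3$,

$$\det(x_2-x_1,x_3-x_1,x_4-x_1)=\det(x_2,x_3,x_4)-\det(x_1,x_3,x_4)+\det(x_1,x_2,x_4)-\det(x_1,x_2,x_3).$$

The left side is $\mathrm{SE}(3)$-invariant and the right side has body-order three. But an $\mathrm{SE}(3)$-invariant function of three points is even under reflection, so no sum of such functions equals this odd one. This raises the question: *which symmetric local functions are not sums of symmetric local terms, and what does it cost to learn them?*

Our contributions are:

- **A classification.** For every smooth proper action, window, output representation and interaction complex, the missing functions are given by a cohomology of the group tensored with the homology of the complex (Theorem 1). Larger receptive fields capture a function exactly when its homology class becomes zero (Corollary 3).
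- **Minimax rates without an invariant design.** Under a finiteness condition on the group and the window, only finitely many directions are missing. This gives matching upper and lower bounds for fixed $n$, including the three cases left open in [16] (Theorem 4).
- **The error of termwise equivariance.** For Euclidean groups, the obstruction is an antisymmetrized mixed derivative. Under Gaussian design its harmonic part gives a lower bound on the approximation error, which is exact for centered designs (Theorem 5).
- **Explicit answers.** No $E(3)$-invariant scalar is missing on a convex window. The area of a planar ring of $n$ particles needs invariant message passing of depth at least $n/4$ under sum pooling. On an arc of the circle, the obstruction moves to arbitrarily high body-order as the arc grows (Section 4).

## 2 Related Work

**Rates under invariance and low interaction order.** Stone [19] obtained rates for ANOVA models, and Tahmasebi and Jegelka [20] for invariant regression on compact manifolds. Siegel et al. [18] give approximation rates for equivariant architectures. The closest statistical work is [16], which combines both priors on $\mathrm{SO}(3)^n$. The completeness theory of the atomic cluster expansion [12] takes symmetric terms as its starting point.

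**Topological terms in physics.** An invariant action need not come from an invariant Lagrangian [23]. D'Hoker and Weinberg [8] classified these Wess–Zumino terms for continuum sigma models, and Anderson and Pohjanpelto [3] studied the phenomenon through invariant variational bicomplexes. Sums of group cocycles over a triangulation are used to construct symmetry-protected phases [7], and Else and Nayak [13] extract cocycles by successive localization. The idea that cohomology obstructs termwise symmetry comes from this literature. Theorem 1 is a completeness statement for functions of finitely many particles, on any interaction complex and any window, with no continuum limit or derivative expansion.

**Double complexes and local group cohomology.** The closest algebraic analogue is the partition complex of Adiprasito and Yashfe [2], related to the socle theorem of Novik and Swartz [17]. There, copies of simplicial cohomology measure a failure of locality in face rings, and our proof uses a double complex in the same spirit. Our window cohomology is a variant of van Est's local group cohomology [22], and Proposition 2 follows his spectral-sequence method.

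## 3 Theory

### 3.1 Setup

**Actions and windows.** A second countable Lie group $G$ acts smoothly and properly on a manifold $M$ of particle states, and diagonally on its powers. Compact groups, closed groups of isometries and groups acting on themselves all act properly. The *window* is a nonempty open set $\Omega\subseteq M$, which need not be invariant. Outputs lie in a finite-dimensional continuous real representation $V$ of $G$. A function $f:\Omega^S\to V$ is *equivariant* if $f(gx)=g\,f(x)$ whenever $x$ and $gx$ both lie in $\Omega^S$.

All functions belong to one fixed regularity class $\mathcal C$, either $C^k$ with $0\le k\le\infty$ or $H^s_{\rm loc}$ with $s\ge0$. In the Sobolev case, identities hold almost everywhere.

**Two function spaces.** An *interaction complex* $\Delta$ is a family of subsets of $[n]$ that is closed under taking subsets and has at least one vertex. Body-order $K$ corresponds to $\Delta_K=\{S:|S|\le K\}$. A function on $\Omega^n$ is *$\Delta$-local* if it equals $\sum_{S\in\Delta}f_S(x_S)$ for some functions $f_S$. Let $\mathcal I_S$ be the space of equivariant functions on $\Omega^S$, and put

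$$\mathcal I(\Delta)=\{f:\ f\text{ is equivariant and $\Delta$-local}\},\qquad \mathcal T(\Delta)=\sum_{\emptyset\ne S\in\Delta}\mathcal I_S .$$

The first space is what the two priors assert. Its subspace $\mathcal T(\Delta)$ is what a termwise equivariant model can express.

**Window cohomology.** For $\mathbf g=(g_0,\dots,g_m)\in G^{m+1}$ put $\Omega_{\mathbf g}=g_0\Omega\cap\dots\cap g_m\Omega$, and let $Z_m=\{\mathbf g:\Omega_{\mathbf g}\neq\emptyset\}$. The maps $c:Z_m\to V$ with $c(g\mathbf g)=g\,c(\mathbf g)$ form a complex under

$$(\delta c)(g_0,\dots,g_{m+1})=\sum_j(-1)^jc(g_0,\dots,\widehat{g_j},\dots,g_{m+1}).\tag{1}$$

We write $H^q_\Omega(G;V)$ for its cohomology. It depends on neither $n$ nor $\Delta$.

### 3.2 Classification of the missing functions

**Theorem 1 (Classification).** *For every smooth proper action, window and interaction complex as above, there is an isomorphism*

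$$\mathcal I(\Delta)/\mathcal T(\Delta)\;\cong\;\bigoplus_{q\ge1}H^q_\Omega(G;V)\otimes\widetilde H_{q-1}(\Delta;\mathbb R).\tag{2}$$

*It commutes with inclusions of complexes, permutations of particles and inclusions of regularity classes.*

We write $[f]$ for the class of $f$ in (2).

*Proof sketch.* We attach auxiliary frames $g_0,\dots,g_m$ to every term. With the frames present there is an equivariant ANOVA decomposition, and it shows that only constants carry homology of $\Delta$. The frames can be averaged out of any term that depends on at least one particle, because the action is proper. They cannot be averaged out of the constants, and what remains is $H^q_\Omega$. Appendix B combines these two facts in a double complex.

To compute the first factor, let $\mathcal V_\Omega$ be the simplicial complex whose faces are the finite subsets of $M$ contained in some translate $g\Omega$. Write $H^q_c$ for continuous group cohomology.

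**Proposition 2 (Window cohomology).** *Suppose all real Betti numbers of $\mathcal V_\Omega$ are finite. Then $H^q_\Omega(G;V)$ does not depend on $\mathcal C$, and:*

*(i) if $\mathcal V_\Omega$ has the real homology of a point, as when $\Omega=M$, it equals $H^q_c(G;V)$;*

*(ii) if $G$ is compact and connected, it equals $H^q(\mathcal V_\Omega;\mathbb R)\otimes V^G$;*

*(iii) if $G$ has finitely many components, it is finite-dimensional.*

The proof is in Appendix C. We call $(G,\Omega)$ *tame* if $G$ has finitely many components and $\mathcal V_\Omega$ has finite Betti numbers.

**Corollary 3 (Receptive fields, body-order and species).**

*(i) If $\Delta\subseteq\Delta'$ and $f\in\mathcal I(\Delta)$, then $f\in\mathcal T(\Delta')$ if and only if $[f]$ vanishes under $\widetilde H_*(\Delta)\to\widetilde H_*(\Delta')$.*

*(ii) For $1\le K\le n$, the space $\mathcal I(\Delta_K)/\mathcal T(\Delta_K)$ is a sum of $\binom{n-1}{K}$ copies of $H^K_\Omega(G;V)$.*

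*(iii) If the particles fall into $\nu$ species and functions are required to be symmetric within each species, the number of copies is $\binom{\nu-1}{K}$.*

*Proof.* Part (i) is naturality. The only possibly nonzero reduced homology group of $\Delta_K$ is $\widetilde H_{K-1}$. It is the kernel of contraction with $(1,\dots,1)$ on $\Lambda^K\mathbb R^n$, which gives (ii). Taking invariants of a finite group is exact. The invariant part of $\Lambda^K\mathbb R^n$ is the $K$-th exterior power of the span of the $\nu$ species indicators, and the kernel of contraction there has dimension $\binom{\nu-1}{K}$. □

At full body-order $K$, termwise equivariance therefore loses nothing unless there are more than $K$ species.

### 3.3 Minimax rates

Take $V=\mathbb R$ with the trivial action. We observe $N$ independent pairs $(X_i,Y_i)$ with $X_i\sim P$ and $Y_i=f(X_i)+\xi_i$, where $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$ and $\sigma>0$. The known design $P$ is *regular* if it has compact support in $\Omega^n$ and a bounded density that is bounded away from zero on some nonempty open set. It need not be invariant or a product.

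For an open set $U\subseteq\Omega^n$ that is relatively compact in $M^n$, and for $R>0$, put

$$\mathcal F=\{f\in\mathcal I(\Delta):\|f\|_{H^s(U)}\le R,\ \|f\|_{L^\infty(U)}\le R\},\qquad \mathcal R_N(\mathcal F)=\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|^2_{L^2(P)} .$$

Here $\mathcal C=H^s_{\rm loc}$. The bounds concern $f$ itself, and no decomposition into invariant terms is assumed. Let $r_k$ be the largest dimension of an orbit in $M^k$.

**Theorem 4 (Minimax rates).** *Let $(G,\Omega)$ be tame, $M$ connected, $P$ regular and $s>0$. Let $K$ be the largest size of a face of $\Delta$.*

*(i) There is a compact set $Q\subset\Omega^n$ such that, for every $U\supseteq Q$ as above,*

$$\mathcal R_N(\mathcal F)\asymp N^{-2s/(2s+D)},\qquad D=K\dim M-r_K,$$

*with constants independent of $N$. If $\Omega$ is relatively compact, one may take $U=\Omega^n$.*

*(ii) Take $\mathcal C=L^2_{\rm loc}$ and fix a norm on the space (2). There are a compact set $Q_0\subset\Omega^n$ and $c>0$ such that $\|f-t\|_{L^2(Q_0)}\ge c\,\|[f]\|$ for all $f\in\mathcal I(\Delta)$ and $t\in\mathcal T(\Delta)$.*

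The proofs are in Appendices D and E. The estimator uses invariant local features together with finitely many functions representing (2). These extra functions are necessary: by (ii), if the design density is bounded below on $Q_0$, no estimator with values in $\mathcal T(\Delta)$ is consistent at a target with $[f]\ne0$.

For $M=G$ we get $D=(K-1)\dim G$. This is $6(K-1)$ on $\mathrm{SE}(3)^n$ and $(K-1)m(m-1)/2$ on $\mathrm{SO}(m)^n$, the value predicted in [16]. In general, the two priors together remove

$$n\dim M-D=\underbrace{r_n}_{\text{invariance}}+\underbrace{(n-K)\dim M}_{\text{body-order}}-\,(r_n-r_K)$$

dimensions. Their gains add exactly when $r_K=r_n$.

### 3.4 The error of termwise equivariance

Let $G=\mathbb R^d\rtimes\Gamma$ with $\Gamma\subseteq\mathrm O(d)$ closed, and let $\Omega=M=\mathbb R^d$. Let $V$ be an orthogonal representation of $\Gamma$, with translations acting trivially. Define, in the sense of distributions,

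$$c_q(f)_{i_1\dots i_q}(v_1,\dots,v_q)=\frac1{q!}\sum_{\pi\in S_q}\operatorname{sgn}(\pi)\,(v_{\pi(1)}\cdot\nabla_{i_1})\cdots(v_{\pi(q)}\cdot\nabla_{i_q})f .\tag{3}$$

This is alternating in the particle indices, so it is a simplicial $(q-1)$-chain with coefficients in $\operatorname{Hom}(\Lambda^q\mathbb R^d,V)$. The squared norm of such a chain is the sum, over faces, of the squared Hilbert–Schmidt norms of its coefficients as $q$-linear maps.

For a reduced $(q-1)$-cycle $z$ of $\Delta$ and $\alpha\in\operatorname{Hom}_\Gamma(\Lambda^q\mathbb R^d,V)$, put

$$A_{z,\alpha}(x)=\sum_{i_1<\dots<i_q}z_{i_1\dots i_q}\,\alpha(x_{i_1},\dots,x_{i_q}).\tag{4}$$

**Theorem 5 (Euclidean groups).** *In this setting, let $f\in\mathcal I(\Delta)$.*

*(i) Each $c_q(f)$ is a cycle of $\Delta$ whose homology class does not depend on the configuration $x$. All these classes vanish if and only if $f\in\mathcal T(\Delta)$. The functions (4) span $\mathcal I(\Delta)$ modulo $\mathcal T(\Delta)$.*

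*(ii) Let $h_q(f)$ be the cycle of least norm in the class of $c_q(f)$. For the design $P=\mathcal N(\mu,\tau^2I)$ on $(\mathbb R^d)^n$ with $\tau>0$,*

$$\inf_{t\in\mathcal T(\Delta)}\|f-t\|^2_{L^2(P)}\;\ge\;\sum_{q=1}^d\tau^{2q}\,\|h_q(f)\|^2,$$

*with equality if $\mu=0$ or $\Gamma$ is trivial.*

The proof is in Appendix F.

## 4 Examples

Table 1 lists all nonzero groups $H^q_\Omega$ with $q\ge1$ in several tame settings. Each listed group is one-dimensional, so the number of missing directions is $\dim\widetilde H_{q-1}(\Delta)$. The entries are derived in Appendix G.

**Table 1: Where termwise equivariance is incomplete.**

| $G$ | $M$ | Window | Output | $q$ | Example |
|---|---|---|---|---|---|
| compact | any | $M$ | any | none | |
| $E(3)$ | $\mathbb R^3$ | convex | vector | 1 | dipole |
| $E(3)$ | $\mathbb R^3$ | convex | pseudovector | 2 | area vector |
| $E(3)$ | $\mathbb R^3$ | convex | pseudoscalar | 3 | volume |
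| $E(3)$ | $\mathbb R^3$ | convex | any other irreducible of $\mathrm O(3)$ | none | |
| $\mathrm{SE}(3)$ | $\mathrm{SE}(3)$ | convex $\times\,\mathrm{SO}(3)$ | scalar | 3 | volume |
| $\mathrm{Isom}^+(\mathbb H^d)$, $d\ge2$ | $\mathbb H^d$ | convex | scalar | $d$ | volume |
| $\mathrm{SO}(3)$ | $\mathrm{SO}(3)$ | ball of angle $<\pi/2$ | scalar | 3 | spherical volume |
| $\mathrm{SO}(3)$ | $S^2$ | cap of radius $<\pi/2$ | scalar | 2 | solid angle |
| $\mathrm{SO}(2)$ | $\mathbb R/\mathbb Z$ | arc of length in $(\frac{l}{l+1},\frac{l+1}{l+2}]$ | scalar | $2l+1$ | $x_1-x_2$ for $l=0$ |

### 4.1 Euclidean models miss exactly three kinds of function

Every $E(3)$-invariant local energy on a convex window is a sum of invariant terms on the same interaction sets. This justifies the usual form of a force field for every bonding pattern.

For tensor outputs, the exceptions are the three cases of (4):

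- the dipole $\sum z_ix_i$ of a neutral system with charge on several components of $\Delta$;
- the area vector $\sum z_{ij}\,x_i\times x_j$ of a loop that does not bound;
- the volume $\sum z_{ijk}\det(x_i,x_j,x_k)$ inside a closed surface that does not bound.

### 4.2 Invariant message passing needs linear depth on a ring

Let $f=\frac12\sum_{i\in\mathbb Z/n}\det(x_i,x_{i+1})$ be the signed area of a planar ring. It is $\mathrm{SE}(2)$-invariant, and one unconstrained layer followed by summation computes it.

Consider instead a sum of invariant node outputs after $L\ge1$ rounds of message passing along the ring. It lies in $\mathcal T(\Delta)$, where $\Delta$ is generated by the sets of $r+1$ consecutive sites and $r=2L$. Suppose $4L<n$. Then $a(i,i+k)=k$, for $1\le k\le r$, defines a $1$-cocycle of $\Delta$ with $\|a\|^2=nr(r+1)(2r+1)/6$. It pairs to $n$ with every cycle homologous to $z=\sum_i[i,i+1]$.

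We have $c_2(f)=z\otimes\frac12\det$ and $\|\frac12\det\|^2=\frac12$. Theorem 5 and the Cauchy–Schwarz inequality give

$$\|f-t\|^2_{L^2(P)}\ge\frac{3n\tau^4}{r(r+1)(2r+1)}$$

for every such network $t$. The bound holds for every width and every mean configuration $\mu$.

### 4.3 Compact groups lose functions on partial windows

Confine $n$ orientations to a ball in $\mathrm{SO}(3)$ of rotation angle less than $\pi/2$. Corollary 3 then gives $\binom{n-1}{3}$ independent invariant three-body functions that are not sums of invariant three-body terms. They are spanned by the signed volumes of geodesic tetrahedra (Lemma 10). The reduction to relative coordinates in [16] thus depends on both priors holding on all of $\mathrm{SO}(3)^n$.

The last row of Table 1 shows that enlarging the window need not remove the obstruction. For every arc of length less than one, and $n$ large enough, exactly one body-order is incomplete. That order runs through $1,3,5,\dots$ as the length tends to one.

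## 5 Discussion and Conclusion

**Main takeaway.** For proper actions, the gap between a symmetric sum and a sum of symmetric terms separates into two factors. One depends on the group and the window, and the other on the topology of the interactions. In tame settings the gap is finite-dimensional. It leaves the minimax exponent unchanged, but ignoring it can make an estimator inconsistent.

**Broader significance.** The logarithm of a positive continuous Markov density is local for the clique complex of its graph, by the Hammersley–Clifford theorem. Theorem 1 therefore also determines when an invariant graphical model factors into invariant clique potentials. In tame settings it always does so up to a finite-dimensional exponential family, whose parameter space is (2).

**Limitations.** **Properness:** it cannot be dropped. For the maps $x\mapsto ax+b$ with $a>0$, the function $\log|x_1-x_2|-\log|x_1-x_3|$ is invariant, locally square-integrable and local for a tree. Yet invariant pair terms depend only on signs. **Domains:** we treat product domains $\Omega^n$, which excludes functions defined only under hard-core constraints. **Constants:** those in Theorem 4 come from the open mapping theorem, and we do not control their dependence on $n$. **Architectures:** Section 4.2 does not apply to networks that use a global frame or global communication.

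**Conclusion.** Formula (2) settles when invariance and body-order commute for proper Lie group actions. The non-proper case, which includes affine and projective symmetry, remains open.

## A Notation and Background

Integration on $G$ is against left Haar measure. We use three standard groups of facts.

**Regularity classes.** Membership in $\mathcal C$ is a local property. It is preserved by multiplication by smooth functions, by pullback under submersions, and by integrating out variables when the support is proper over the remaining ones. These operations are continuous. An equivariant function on $\Omega^S$ therefore extends uniquely, in the same class, to the open set $G\cdot\Omega^S$. The norm $H^s(U)$ is the restriction norm in a fixed finite system of charts.

**Proper actions** [11, Chapter 2]. The orbit space of a proper action is locally compact and Hausdorff, and stabilizers are compact. The orbit of a point $y$ has arbitrarily small invariant neighborhoods, called *tubes*, of the form $G\times_{G_y}B$. Here $B$ is a ball about the origin in an orthogonal representation $W$ of $G_y$. On a connected manifold the principal orbits form a dense open set. They have maximal dimension, and at their points $G_y$ acts trivially on $W$.

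**The van Est isomorphism** [5, Chapter IX; 15]. If $G$ has finitely many components and $G_c$ is a maximal compact subgroup, then $H^*_c(G;V)$ is the cohomology of the finite-dimensional complex $\operatorname{Hom}_{G_c}(\Lambda^*(\mathfrak g/\mathfrak g_c),V)$.

## B Proof of the Classification

For $S\subseteq[n]$ define the manifold

$$Z_m(S)=\{(\mathbf g,x):\ \mathbf g\in Z_m,\ x\in\Omega_{\mathbf g}^{\,S}\},$$

on which $G$ acts diagonally. Let $C^m(S)$ be the space of equivariant maps $Z_m(S)\to V$ of class $\mathcal C$, with the differential (1) acting on $\mathbf g$. Then $C^\bullet(\emptyset)$ computes $H^*_\Omega(G;V)$.

The projection $Z_m([n])\to Z_m(S)$ is a surjective submersion, so we regard each $C^\bullet(S)$ as a subcomplex of $C^\bullet([n])$. An equivariant map on $Z_m(S)$ is the same as an arbitrary map on the slice $g_0=e$. In particular, $C^0(S)$ is identified with the space of *all* functions of class $\mathcal C$ on $\Omega^S$.

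**Lemma 6 (Averaging out a frame).** *If $S\ne\emptyset$, the sequence $0\to\mathcal I_S\to C^0(S)\to C^1(S)\to\cdots$ is exact.*

*Proof.* The group acts properly on $O=G\cdot\Omega^S$, and every orbit in $O$ meets $\Omega^S$. Exhausting $O/G$ by compact sets, choose nonnegative $\beta_j\in C_c^\infty(\Omega^S)$ with two properties. The images of their supports in $O/G$ form a locally finite family, and the images of the sets $\{\beta_j>0\}$ cover $O/G$.

By properness, $x\mapsto\int\sum_j\beta_j(g^{-1}x)\,dg$ is finite and smooth on $O$. It is also positive and invariant. Dividing $\sum_j\beta_j$ by it gives a smooth function $\beta$, supported in $\Omega^S$, with $\int\beta(g^{-1}x)\,dg=1$ on $O$. For $x$ in a compact subset of $O$, the integrand vanishes for $g$ outside a compact set.

Put $Z_{-1}(S)=O$ and $C^{-1}(S)=\mathcal I_S$. For $c\in C^m(S)$ with $m\ge0$, define

$$(\kappa c)(g_0,\dots,g_{m-1},x)=\int c(g,g_0,\dots,g_{m-1},x)\,\beta(g^{-1}x)\,dg .$$

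If $g^{-1}x\in\operatorname{supp}\beta$, then every coordinate of $x$ lies in $g\Omega\cap g_0\Omega\cap\dots\cap g_{m-1}\Omega$. This set is nonempty because $S\neq\emptyset$, so the integrand is defined. Its support is proper over $Z_{m-1}(S)$, so $\kappa c$ has class $\mathcal C$. Left invariance of Haar measure makes $\kappa c$ equivariant. Expanding (1) gives $\delta\kappa+\kappa\delta=\mathrm{id}$. □

**Lemma 7 (ANOVA relative to frames).** *For each $m\ge0$ there are subspaces $W_T^m\subseteq C^m([n])$, indexed by $T\subseteq[n]$, such that $C^m(S)=\bigoplus_{T\subseteq S}W^m_T$ for every $S$.*

*Proof.* Each point of the slice $\{g_0=e\}$ of $Z_m$ has a neighborhood throughout which one fixed smooth probability measure has compact support in $\Omega_{\mathbf g}$. Combine these measures by a partition of unity on the slice, and transport the result by $G$. This gives a smooth family of probability measures $\pi_{\mathbf g}$ on $\Omega_{\mathbf g}$, with support proper over $Z_m$ and with $\pi_{g\mathbf g}=g_*\pi_{\mathbf g}$.

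Let $P_i$ integrate the variable $x_i$ against $\pi_{\mathbf g}$. The $P_i$ are commuting projections of $C^m([n])$, and $C^m(S)$ is the common fixed space of the $P_i$ with $i\notin S$. Take $W_T^m$ to be the range of $\prod_{i\in T}(1-P_i)\prod_{i\notin T}P_i$. □

These projections need not commute with $\delta$. We use them for one value of $m$ at a time.

*Proof of Theorem 1.*

**Step 1: The double complex.** For $p\ge0$ and $m\ge0$ put

$$E_p^m=\bigoplus_{S_0\subsetneq\dots\subsetneq S_p}C^m(S_0),\qquad E^m_{-1}=\sum_{S\in\Delta}C^m(S)\subseteq C^m([n]),$$

where the direct sum runs over flags of nonempty faces of $\Delta$. Let $\partial$ be the alternating sum of the deletions of one member of a flag. When $S_0$ is deleted we use the inclusion $C^m(S_0)\subseteq C^m(S_1)$. On $E_0^m$, let $\partial$ be summation.

Then $\partial^2=0$ and $\partial\delta=\delta\partial$. Give $E^m_p$ degree $m-p$, and let $\operatorname{Tot}E$ be the total complex with differential $\delta+(-1)^m\partial$. Only finitely many $p$ occur. Hence a map of such double complexes that is a quasi-isomorphism for each fixed $m$, or for each fixed $p$, is a quasi-isomorphism of total complexes. We compute $H^1(\operatorname{Tot}E)$ in two ways.

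**Step 2: Fixing $p$.** The terms with $p=-1$ form a subcomplex. Its cohomology in total degree $1$ is the kernel of $\delta$ on $E^0_{-1}$. The space $E^0_{-1}$ consists of all $\Delta$-local functions, so Lemma 6 with $S=[n]$ identifies this kernel with $\mathcal I(\Delta)$.

Let $E'$ be the quotient by this subcomplex. By Lemma 6, $\operatorname{Tot}E'$ is quasi-isomorphic to its subcomplex with terms $\bigoplus_{S_0\subsetneq\dots\subsetneq S_p}\mathcal I_{S_0}$ in degree $-p$. Thus $H^1(\operatorname{Tot}E')=0$, and each class in $H^0(\operatorname{Tot}E')$ is represented by a family $(f_S)$ with $f_S\in\mathcal I_S$. In the exact sequence

$$H^0(\operatorname{Tot}E')\to\mathcal I(\Delta)\to H^1(\operatorname{Tot}E)\to0,$$

the first map sends $(f_S)$ to $\sum_Sf_S$. Therefore $H^1(\operatorname{Tot}E)\cong\mathcal I(\Delta)/\mathcal T(\Delta)$.

**Step 3: Fixing $m$.** By Lemma 7,

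$$(E^m_\bullet,\partial)=\bigoplus_{T\in\Delta}W^m_T\otimes\widetilde C_\bullet(\Delta_{\supseteq T}),$$

where $\Delta_{\supseteq T}$ is the complex of flags of nonempty faces containing $T$, and $\widetilde C_\bullet$ denotes augmented chains. For $T\ne\emptyset$ this complex is a cone with apex $T$, so the summand is exact. For $T=\emptyset$ it is the barycentric subdivision $\operatorname{sd}\Delta$, and $W^m_\emptyset=C^m(\emptyset)$.

The inclusion of double complexes

$$C^\bullet(\emptyset)\otimes\widetilde C_\bullet(\operatorname{sd}\Delta)\hookrightarrow E\tag{5}$$

is therefore a quasi-isomorphism for each $m$. The Künneth formula gives

$$H^1(\operatorname{Tot}E)\cong\bigoplus_{m-p=1}H^m_\Omega(G;V)\otimes\widetilde H_p(\Delta).$$

The term $m=0$ vanishes because $\Delta$ has a vertex. Together with Step 2, this proves (2).

**Step 4: Naturality.** The isomorphism is induced by the inclusion of $E^\bullet_{-1}$ in $E$ and by (5). Neither map involves $\beta$ or $\pi_{\mathbf g}$. Both commute with enlarging $\Delta$, permuting particles and enlarging $\mathcal C$. □

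## C Window Cohomology

Assume that $\mathcal V=\mathcal V_\Omega$ has finite Betti numbers. The next lemma imposes no equivariance.

**Lemma 8 (Cochains with parameters).** *There is a $G$-equivariant isomorphism $H^b(C^\infty(Z_\bullet))\cong H^b(\mathcal V;\mathbb R)$. For every manifold $\Theta$, multiplication induces an isomorphism*

$$\mathcal C(\Theta;V)\otimes H^b(C^\infty(Z_\bullet))\cong H^b\big(\mathcal C(\Theta\times Z_\bullet;V)\big).$$

*Proof.* For $x\in M$ let $U_x=\{g:x\in g\Omega\}$. The open sets $U_x^{b+1}$ cover $Z_b$, and $U_{x_0}\cap\dots\cap U_{x_r}\neq\emptyset$ exactly when $\{x_0,\dots,x_r\}$ is a face of $\mathcal V$. Consider the double complex

$$\prod_{(x_0,\dots,x_r)}\mathcal C\big(\Theta\times(U_{x_0}\cap\dots\cap U_{x_r})^{b+1};V\big),$$

with the Čech differential in $r$ and the differential (1) in $b$.

For fixed $b$, a partition of unity shows that it resolves $\mathcal C(\Theta\times Z_b;V)$. For fixed $r$, each factor with nonempty intersection resolves $\mathcal C(\Theta;V)$: a contracting homotopy integrates the first group variable against a bump function. Hence

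$$H^b\big(\mathcal C(\Theta\times Z_\bullet;V)\big)\cong H^b\big(\mathcal V;\mathcal C(\Theta;V)\big)=H^b(\mathcal V;\mathbb R)\otimes\mathcal C(\Theta;V),$$

where the last equality uses finiteness of the Betti numbers. The construction commutes with multiplication by functions on $\Theta$. When $\Theta$ is a point and the functions are scalar, it also commutes with $G$, because $gU_x=U_{gx}$. □

*Proof of Proposition 2.*

**Step 1: The action on $H^b(\mathcal V)$.** Choose smooth cocycles $c_j$ representing a basis. Lemma 8 with $\Theta=G$ gives smooth functions $\rho_{ij}$ and $u_j$ such that

$$c_j(g^{-1}\mathbf g)=\sum_i\rho_{ij}(g)\,c_i(\mathbf g)+(\delta u_j)(g,\mathbf g).\tag{6}$$

So the representation $\rho$ of $G$ on $H^b(\mathcal V;\mathbb R)$ is smooth. It is induced by simplicial automorphisms, and hence preserves rational cohomology. The identity component of $G$ therefore acts trivially.

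**Step 2: A spectral sequence.** Let $D^{a,b}$ be the space of equivariant maps $G^{a+1}\times Z_b\to V$ of class $\mathcal C$, with the differential (1) in each set of variables. Fix $\chi\in C_c^\infty(G)$ of integral one. For fixed $b$, the complex $D^{\bullet,b}$ resolves $C^b(\emptyset)$, with contracting homotopy

$$c\mapsto\int c(g_0k,k_0,\dots,k_{a-1};\mathbf g)\,\chi(k)\,dk .$$

The total complex thus computes $H^*_\Omega(G;V)$.

For fixed $a$, restrict to the slice $k_0=e$ and apply Lemma 8 with $\Theta=G^a$. By (6), the cohomology in $b$ is the space of equivariant maps $G^{a+1}\to H^b(\mathcal V)\otimes V$ of class $\mathcal C$, and the induced differential is (1).

This last complex computes continuous group cohomology for every $\mathcal C$, by the usual smoothing argument [4, 15]. Namely, $c\mapsto\int c(k_0h_0,\dots,k_ah_a)\prod_i\chi(h_i)\,dh_i$ is a chain map into smooth cochains. It is homotopic to the identity through

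$$c\mapsto\sum_j(-1)^j\int c(k_0,\dots,k_j,k_jh_j,\dots,k_{a-1}h_{a-1})\prod_i\chi(h_i)\,dh_i .$$

This homotopy preserves every class $\mathcal C$, since the substitutions are submersions. We obtain a first-quadrant spectral sequence

$$H^a_c\big(G;H^b(\mathcal V)\otimes V\big)\ \Longrightarrow\ H^{a+b}_\Omega(G;V).$$

**Step 3: Conclusions.** The inclusion $C^\infty\subseteq\mathcal C$ is an isomorphism on this page, and hence on the limit. In case (i), only the terms with $b=0$ are present. In case (ii), averaging kills the terms with $a>0$, and $\rho$ is trivial. In case (iii), every term is finite-dimensional by the van Est isomorphism. □

## D Upper Bound

Assume the hypotheses of Theorem 4. By Theorem 1 and Proposition 2, finitely many functions $A_1,\dots,A_J$ represent a basis of $\mathcal I(\Delta)/\mathcal T(\Delta)$.

**Lemma 9 (Bounded decomposition).** *Let $\mathcal C=H^s_{\rm loc}$ with $s\ge0$, and let $|\cdot|_*$ be a continuous seminorm on $\mathbb R^J\oplus\bigoplus_S\mathcal I_S$. There is a compact set $Q\subset\Omega^n$ such that, for each relatively compact open $U\supseteq Q$, every $f\in\mathcal I(\Delta)$ has a decomposition*

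$$f=\sum_j\theta_jA_j+\sum_Sf_S,\qquad |(\theta,(f_S))|_*\le C_U\,(1+\|f\|_{H^s(U)}).$$

*Proof.* The space $\mathcal I(\Delta)$ is closed in the Fréchet space $H^s_{\rm loc}(\Omega^n)$. Indeed, invariance is a closed condition, and locality means that the components in $W^0_T$ vanish for $T\notin\Delta$. The spaces $\mathcal I_S$ are also Fréchet.

The map $(\theta,(f_S))\mapsto\sum_j\theta_jA_j+\sum_Sf_S$ is a continuous surjection onto $\mathcal I(\Delta)$, so it is open. The image of $\{|\cdot|_*<1\}$ thus contains a set $\{\|\zeta f\|_{H^s}<\varepsilon\}$ with $\zeta\in C_c^\infty(\Omega^n)$. Take $Q=\operatorname{supp}\zeta$ and rescale. □

*Proof of Theorem 4(ii).* Apply Lemma 9 to $f-t$, with $s=0$ and the seminorm $|\theta|$. Choose $U$ with compact closure $Q_0\subset\Omega^n$. The vector $\theta$ lists the coordinates of $[f-t]=[f]$ and depends linearly on $f-t$. Scaling removes the additive constant. □

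*Proof of the upper bound in Theorem 4(i).*

**Step 1: Reduction to slices.** Fix a nonempty face $S$. Cover the compact projection of $\operatorname{supp}P$ to $\Omega^S$ by finitely many tubes $G\times_{G_y}B'$. Choose each so that a tube $G\times_{G_y}B$ with a strictly larger ball lies in $G\cdot\Omega^S$.

The pullback of $f_S\in\mathcal I_S$ to $G\times B$ does not depend on the first variable. It is therefore a $G_y$-invariant function $\psi\in H^s_{\rm loc}(B)$, and $\|\psi\|_{H^s(B')}$ is a continuous seminorm of $f_S$. Apply Lemma 9 to the sum of these seminorms over all faces and tubes, and enlarge $Q$ to contain $\operatorname{supp}P$. Every $f\in\mathcal F$ then has a decomposition in which all the functions $\psi$ satisfy $\|\psi\|_{H^s(B')}\le C$.

**Step 2: Approximation.** For each integer $\lambda\ge1$ there is a polynomial of degree at most $\lambda$ within $C\lambda^{-s}$ of $\psi$ in $L^2(B')$. To obtain it, extend $\psi$ to a cube and truncate its Legendre expansion [6]. Averaging over $G_y$ makes the polynomial invariant and does not increase the error.

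The map from $G\times B$ to the tube is a submersion, and $P$ has compact support and bounded density. So the corresponding error in $L^2(P)$ on the smaller tube is also $O(\lambda^{-s})$.

**Step 3: Mode count.** Principal orbits are dense, so the slice representation $W$ contains a vector $v$ whose $G_y$-orbit has codimension $D_S=|S|\dim M-r_{|S|}$. The subspace $(\mathfrak g_yv)^\perp$ has dimension $D_S$.

It meets every orbit in $W$. Indeed, if $w$ maximizes $\langle w,v\rangle$ along its orbit, then $\langle w,\xi v\rangle=-\langle\xi w,v\rangle=0$ for all $\xi\in\mathfrak g_y$. An invariant polynomial is thus determined by its restriction to this subspace, and those of degree at most $\lambda$ form a space of dimension at most $(\lambda+1)^{D_S}$. Finally, $r_{k+1}\le r_k+\dim M$ gives $D_S\le D$.

**Step 4: The estimator.** Make the tubes for each face disjoint by taking successive differences. Let $\mathcal S_\lambda\subset L^2(P)$ be spanned by $A_1,\dots,A_J$ and by the invariant polynomials of degree at most $\lambda$ on each resulting piece. Then $\dim\mathcal S_\lambda\le C\lambda^D$, and every $f\in\mathcal F$ is within $C\lambda^{-s}$ of $\mathcal S_\lambda$.

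For an orthonormal basis $(\phi_j)$ of $\mathcal S_\lambda$, put

$$\widehat f=\sum_j\Big(\frac1N\sum_iY_i\,\phi_j(X_i)\Big)\phi_j .$$

Each coefficient is unbiased and has variance at most $(R^2+\sigma^2)/N$. The risk is therefore at most $C(\lambda^{-2s}+\lambda^D/N)$. Take $\lambda=\lceil N^{1/(2s+D)}\rceil$. □

## E Lower Bound

If $D=0$, the constant functions in $\mathcal F$ give the bound $c/N$. Suppose $D\ge1$.

**Step 1: Invariant coordinates.** Fix a face $S$ of size $K$. Choose a principal point of $M^S$ in the projection of an open set on which the design density is bounded below. Its tube carries an invariant submersion $w$ onto a ball in $\mathbb R^D$.

Let $B_0$ be a small closed cube about the origin. By properness, $w^{-1}(B_0)$ is closed in $M^S$. Hence, for smooth $\psi$ supported in $B_0$, the function $\psi(w(x_S))$ extends by zero to a smooth invariant function on $M^n$. Its $H^s(U)$ norm is at most $C\|\psi\|_{H^s(\mathbb R^D)}$. Since $P$ is regular, the law of $w(X_S)$ has a density on $B_0$ that is bounded above and away from zero.

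**Step 2: Hypotheses.** Split $B_0$ into $\lambda^D$ equal cubes with centers $w_j$. Fix a nonzero smooth function $\chi$ supported in the interior of $B_0$. For $\omega\in\{0,1\}^{\lambda^D}$ put

$$f_\omega(x)=a\lambda^{-s}\sum_j\omega_j\,\chi\big(\lambda(w(x_S)-w_j)\big).$$

The bumps have disjoint supports. As a function of $w$, the right side has $H^k$ norm $O(a\lambda^{k-s})$ for each integer $k\ge0$, and hence $H^s$ norm $O(a)$ by interpolation. So $f_\omega\in\mathcal F$ for a small constant $a$.

**Step 3: Testing.** Each bump has squared $L^2(P)$ norm of order $\lambda^{-2s-D}$. With $\lambda=\lceil N^{1/(2s+D)}\rceil$, two hypotheses that differ in one coordinate have Kullback–Leibler divergence $N\|f_\omega-f_{\omega'}\|^2_{L^2(P)}/(2\sigma^2)=O(1)$. Assouad's lemma [21, Theorem 2.12] gives

$$\mathcal R_N(\mathcal F)\ge c\,\lambda^D\lambda^{-2s-D}\asymp N^{-2s/(2s+D)}.$$

This completes the proof of Theorem 4. □

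## F Euclidean Groups

*Proof of Theorem 5.*

**Step 1: A constant homology class.** By locality, (3) vanishes unless $\{i_1,\dots,i_q\}\in\Delta$. Translation invariance gives $\sum_i\nabla_if=0$, so summing (3) over $i_1$ gives zero. Thus $c_q(f)$ is a reduced cycle of $\Delta$.

A derivative of $c_q(f)$ in $x_j$ is again a cycle. It is supported on faces $S$ with $S\cup\{j\}\in\Delta$. If there are any such faces, they form a cone, so this cycle is a boundary. The homology class of $c_q(f)$ is therefore a distribution with zero gradient, and hence a constant.

Equivariance under $\Gamma$ places this constant in $\widetilde H_{q-1}(\Delta)\otimes\operatorname{Hom}_\Gamma(\Lambda^q\mathbb R^d,V)$. If $f\in\mathcal I_S$, the cycle is supported on the simplex $S$, and its class is zero. We obtain a linear map

$$\mathcal I(\Delta)/\mathcal T(\Delta)\to\bigoplus_{q\ge1}\widetilde H_{q-1}(\Delta)\otimes\operatorname{Hom}_\Gamma(\Lambda^q\mathbb R^d,V).\tag{7}$$

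**Step 2: The map (7) is bijective.** The derivative of $A_{z,\alpha}$ along a common translation $v$ is $\sum_{S}(\partial z)_S\,\alpha(v,x_S)=0$. So $A_{z,\alpha}\in\mathcal I(\Delta)$. We have $c_q(A_{z,\alpha})=z\otimes\alpha$. For $q'\neq q$, the cycle $c_{q'}(A_{z,\alpha})$ vanishes at $x=0$, so its class is zero. Hence (7) is onto.

The van Est complex of $G$ is $\operatorname{Hom}_\Gamma(\Lambda^*\mathbb R^d,V)$. Its differential is zero, because translations commute and act trivially on $V$. By Theorem 1 and Proposition 2(i), the two sides of (7) have the same finite dimension. This proves (i).

**Step 3: The lower bound.** Write $h_q=h_q(f)$, and put

$$A(x)=\sum_q\ \sum_{i_1<\dots<i_q}(h_q)_{i_1\dots i_q}(x_{i_1}-\mu_{i_1},\dots,x_{i_q}-\mu_{i_q}).$$

Distinct faces contribute orthogonal terms, so $\|A\|^2_{L^2(P)}=\sum_q\tau^{2q}\|h_q\|^2$.

Let $u=f-t$ with $t\in\mathcal T(\Delta)$. We may assume $u\in L^2(P)$. The cycle $h_q$ is orthogonal to boundaries, so the distribution $\langle c_q(u),h_q\rangle$ is the constant $\|h_q\|^2$.

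Test this identity against the Gaussian density times $\zeta(x/k)$, where $\zeta\in C_c^\infty$ equals one near the origin. Move the $q$ derivatives onto the test function and let $k\to\infty$. Dominated convergence applies, because $u$ times any polynomial is $P$-integrable. Multiplying by $\tau^{2q}$ and summing over $q$ gives

$$\langle u,A\rangle_{L^2(P)}=\sum_q\tau^{2q}\|h_q\|^2=\|A\|^2_{L^2(P)}.$$

By Cauchy–Schwarz, $\|u\|_{L^2(P)}\ge\|A\|_{L^2(P)}$.

**Step 4: Equality.** If $\mu=0$ or $\Gamma$ is trivial, the computation in Step 2, centered at $\mu$, shows that $A\in\mathcal I(\Delta)$ and that $A$ has the same classes as $f$. Then $t=f-A$ lies in $\mathcal T(\Delta)$ and attains the bound. □

## G Derivation of Table 1

By Dowker's theorem [9], $\mathcal V_\Omega$ has the homology of the nerve of the family $\{g\Omega\}$. If this family covers $M$ and its nonempty finite intersections are contractible, the nerve is homotopy equivalent to $M$ [14, Corollary 4G.3].

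**Full and convex windows.** The first row follows from Proposition 2(i) and averaging. For a convex window in $\mathbb R^d$ or $\mathbb H^d$, the nerve is contractible. The same holds for the window in $\mathrm{SE}(3)$, whose translates have the same nerve as their projections to $\mathbb R^3$. So Proposition 2(i) applies.

The van Est complex gives $\operatorname{Hom}_\Gamma(\Lambda^q\mathbb R^d,V)$ in the Euclidean case and $\operatorname{Hom}_{\mathrm{SO}(d)}(\Lambda^q\mathbb R^d,\mathbb R)$ in the hyperbolic case. For $q=1,2,3$, the representations $\Lambda^q\mathbb R^3$ of $\mathrm O(3)$ are the vector, the pseudovector and the pseudoscalar.

The argument in Appendix F that $c_q$ is a boundary on $\mathcal T(\Delta)$ is local and uses only derivatives in the positions. The functions (4), taken over bases of homology classes and of coefficients, thus remain independent modulo $\mathcal T(\Delta)$ on the Euclidean windows. They span the quotient by the dimension count.

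**Compact groups.** The stated balls in $\mathrm{SO}(3)$ and $S^2$ are strongly convex. So $\mathcal V_\Omega$ has the real homology of $\mathbb{RP}^3$ and of $S^2$, respectively. The nerve of all open arcs of length $\ell$ in $\mathbb R/\mathbb Z$ is homotopy equivalent to $S^{2l+1}$ when $\frac l{l+1}<\ell\le\frac{l+1}{l+2}$ [1, Section 9]. Proposition 2(ii) gives the last three rows.

**Lemma 10 (Volumes).** *In the rows with $M=\mathbb H^d$, $\mathrm{SO}(3)$ or $S^2$, let $d=\dim M$ and $n>d$. The signed volumes of the geodesic simplices on $d+1$ of the particles span $\mathcal I(\Delta_d)$ modulo $\mathcal T(\Delta_d)$.*

*Proof.* These spaces have constant curvature, so geodesic simplices in $\Omega$ are affine in a projective chart. The signed volume is therefore smooth and invariant. For a fixed $o\in\Omega$ it satisfies

$$\operatorname{vol}(x_0,\dots,x_d)=\sum_j(-1)^j\operatorname{vol}(o,x_0,\dots,\widehat{x_j},\dots,x_d),$$

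so it has body-order $d$.

Suppose its class were zero for $n=d+1$. By Proposition 2 it would be a sum of smooth invariant $d$-body terms. Antisymmetrizing gives $\operatorname{vol}=\delta\varphi$ for a smooth invariant function $\varphi$ of $d$ points, with $\delta$ as in (1). The function $\varphi$ extends to $G\cdot\Omega^d$, which is a neighborhood of the diagonal in $M^d$.

Differentiate once in each of $x_1,\dots,x_d$ on the diagonal and antisymmetrize. This shows that the volume form is the exterior derivative of an invariant $(d-1)$-form on $M$. For compact $M$, that contradicts Stokes' theorem. On $\mathbb H^d$ there is no nonzero invariant $(d-1)$-form, since $\mathrm{SO}(d)$ fixes no nonzero vector in $\Lambda^{d-1}\mathbb R^d$.

The class is therefore nonzero. By naturality, for any $n>d$ the volume on a set of $d+1$ particles corresponds to a nonzero multiple of the boundary of that simplex. These boundaries span $\widetilde H_{d-1}(\Delta_d)$. □
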